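# Two Models Suffice for Exploration by Disagreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration by model disagreement is analyzed using all models that fit the data, but implemented using a few that are initialized once. We ask how many are needed. For every class of $N$ dynamics models we construct two coupled, data-independent initializations. With probability $1-\delta$, the error of the two resulting models is at most $O(\ln N/\delta)$ times their disagreement, simultaneously on every version space containing the true model. They therefore explore with a number of samples polynomial in the misfit rank and $\ln N$.

We also determine what further members add. With $E$ members, the optimal failure probability of a factor-$\alpha$ error bound is $\alpha^{-\lfloor E/2\rfloor}$, up to a factor $O(\ln N)^{\lfloor E/2\rfloor}$. For $E=2$ our construction is optimal up to a constant. The coupling is necessary: any constant number of independently initialized members needs $\alpha$ polynomial in $N$.

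## 1 Introduction

How many models must an agent keep in order to notice what it has not yet learned? Henaff [9] gave an algorithm, DREEM, which seeks out policies on which plausible dynamics models disagree and stops when none remain. Its guarantee uses the entire version space, meaning all models consistent with the data. Its practical counterpart keeps 4 to 8 networks, initialized once. Section 4.4 of [9] points out the resulting danger: the networks may agree and all be wrong. This is hard to exclude because the members choose the data, so the version space depends on the same randomness that was meant to keep them diverse.

In this work, we show that two members can replace the version space for any finite model class. Before seeing data, we set aside a small random part of the class so that the remainder is close to a tree. One member always takes the leftmost consistent leaf and the other takes the rightmost. The true model lies between them, so if they are close to each other, they are close to it.

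We then show that other designs cannot do much better. The failure probability of the best ensemble improves by one power of $\alpha$ for every *two* members. In particular, a third member does not change the exponent, ultimately because $K_5$ is not planar. Finally, a constant number of independent initializations is exponentially worse than one coupled pair, whatever distributions they are drawn from.

## 2 Algorithm

We use the episodic setting of [9], with an arbitrary state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$ and a known distribution of the initial state $s_0$. The agent has a finite policy class $\Pi$ and a class $\mathcal M$ of $N\ge2$ transition models. The true model is $M^\star$, and $P_M^{\pi,h}$ is the law of $s_h$ under model $M$ and policy $\pi$. Total variation is normalized to lie in $[0,1]$. We measure disagreement as in Section 2 of [9]:

$$
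\mathcal D(\pi,M,M')=\sum_{h=1}^H\|P_M^{\pi,h}-P_{M'}^{\pi,h}\|_{TV},\qquad \mathcal D(M,M')=\max_{\pi\in\Pi}\mathcal D(\pi,M,M').
$$

The second quantity is a pseudometric on $\mathcal M$. It bounds the difference between the two models' predicted values, for every policy in $\Pi$ and every reward function $\mathcal S\to[0,1]$.

An initialization determines which model a member prefers when several fit the data. We represent this preference by an order.

**Definition 1.** An *ensemble* of size $E$ is a tuple of linear orders $\prec_1,\dots,\prec_E$ on $\mathcal M$, drawn before any data is collected. For a nonempty $\mathcal V\subseteq\mathcal M$, the member $M_e(\mathcal V)$ is the first element of $\mathcal V$ under $\prec_e$.

Equivalently, each member minimizes its own fixed regularizer subject to fitting the data. We write $m=\lfloor E/2\rfloor$ and assume $E\ge2$.

---

**Algorithm 1** (orders $\prec_1,\dots,\prec_E$, threshold $r$, batch size $n$, tolerance $\iota$)

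Set $\mathcal V_1=\mathcal M$. For $t=1,2,\dots$:

1. Choose $\pi_t\in\Pi$ maximizing $\max_{e,e'}\mathcal D(\pi,M_e(\mathcal V_t),M_{e'}(\mathcal V_t))$, breaking ties arbitrarily.
2. If the maximum is at most $r$, halt and return $\tilde M=M_1(\mathcal V_t)$ for exploitation.
3. For each $h\le H$, repeat $n$ times: follow $\pi_t$ to $s_{h-1}$, take a uniform action, and add this last transition to the replay buffer.
4. Set $\mathcal V_{t+1}=\{M:\mathcal L(M)\le\min_{M'}\mathcal L(M')+2\iota\}$, where $\mathcal L$ is the total negative log-likelihood of the buffer.

---

Both the planner and the stopping rule see only the $E$ members.

## 3 Sample Complexity Analysis

All proofs are in Appendix A. As in [9], we make two assumptions.

**Assumption 1.** $M^\star\in\mathcal M$.

**Assumption 2.** The optimizations in Algorithm 1 are solved exactly.

### 3.1 Algorithm Instantiation

We generate orders in pairs, using a variant of the Ramsey partitions of Mendel and Naor [17]. Let $B(M,\rho)$ be the closed $\mathcal D$-ball of radius $\rho$, and let $J\ge1$ be an integer. Fix an interval of integers $I=[i_{\min},i_{\max}]$ such that $2^{i_{\min}+2}$ is below every positive distance and $2^{i_{\max}}$ is at least $J$ times the diameter of $\mathcal M$.

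---

**Algorithm 2** `MirroredPair`$(\mathcal M,J)$

1. Independently for each $i\in I$, draw a uniform permutation $\sigma_i$ of $\mathcal M$ and a uniform $j_i\in\{0,\dots,J-1\}$. Put $\rho_i=2^i(1+j_i/J)$.
2. Let the label $\ell_i(M)$ be the $\sigma_i$-first element of $B(M,\rho_i)$.
3. *Keep* $M$ if, for every $i\in I$, $\ell_i(M)$ is also the $\sigma_i$-first element of $B(M,\rho_i+2^i/J)$.
4. Sort the kept models lexicographically by $(\ell_{i_{\max}},\dots,\ell_{i_{\min}})$, comparing labels by a fixed enumeration of $\mathcal M$.
5. Let $\prec_+$ be this list and $\prec_-$ its reverse. Append the remaining models to the end of both.

---

A *mirrored ensemble* consists of $m$ independent pairs, plus an arbitrary order if $E$ is odd.

### 3.2 Soundness

Stopping is safe if the members' disagreement bounds their error. Since the data depends on the members, we require this for all version spaces at once.

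**Definition 2.** An ensemble is *$\alpha$-sound at $M^\star$* if, for every $\mathcal V\subseteq\mathcal M$ containing $M^\star$,

$$
\max_e\mathcal D(M_e(\mathcal V),M^\star)\le\alpha\max_{e,e'}\mathcal D(M_e(\mathcal V),M_{e'}(\mathcal V)).
$$

Our first two lemmas reduce these $2^{N-1}$ conditions to a single likely event.

**Lemma 1.** *An ensemble containing a pair that keeps $M^\star$ is $8J$-sound at $M^\star$.*

**Lemma 2.** *Algorithm 2 keeps each model with probability at least $N^{-1/J}$.*

A mirrored ensemble therefore fails to be $8J$-sound at $M^\star$ with probability at most

$$
(1-N^{-1/J})^m\le(\ln N/J)^m.\tag{1}
$$

This holds for every model class, with no rank assumption.

### 3.3 Sample Complexity

Recall the misfit of [9],

$$
\mathcal W(\pi,M,h)=\mathbb E_{s\sim P_{M^\star}^{\pi,h-1},\,a\sim U(\mathcal A)}\|P_M(\cdot|s,a)-P_{M^\star}(\cdot|s,a)\|_{TV}.
$$

Let $d\ge1$ bound the ranks of the misfit matrices $A_h(\pi,M)=\mathcal W(\pi,M,h)$. For example, $d$ can be the rank of the true transition matrix [9, Proposition 2]. The next lemma uses standard arguments to bound how long any ensemble can go on disagreeing.

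**Lemma 3** (Iteration Complexity). *Let $\delta\in(0,1]$, $\iota=\ln(2N/\delta)$ and $n=\lceil20H^2|\mathcal A|^2\iota/r^2\rceil$. For any ensemble, with probability at least $1-\delta/2$, every $\mathcal V_t$ contains $M^\star$ and Algorithm 1 halts within $O(Hd\ln(2nHd))$ epochs.*

Combining the three lemmas gives our first main result.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1]$. Run Algorithm 1 with a mirrored ensemble, $J=\lceil(2/\delta)^{1/m}\ln N\rceil$, $r=\epsilon/(16J)$, and $n,\iota$ as in Lemma 3. With probability at least $1-\delta$, it collects*

$$
\tilde O\!\left(\frac{H^4|\mathcal A|^2\,d\,\ln^2N\,\ln(N/\delta)}{\epsilon^2\,\delta^{2/m}}\right)
$$

*trajectories and returns $\tilde M$ with $\mathcal D(\tilde M,M^\star)\le\epsilon/2$. On this event, for every reward function, the best policy in $\Pi$ for $\tilde M$ is within $\epsilon$ of the best policy in $\Pi$ for $M^\star$.*

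Here $\tilde O$ hides the factor $\ln(2nHd)$, and the algorithm does not need to know $d$. Two members already give polynomial sample complexity. With $E=2\lceil\log_2(2/\delta)\rceil$, the cost relative to applying Lemma 3 with the full version space is a factor $\tilde O(\ln^2N)$. Neither ensemble size depends on the model class, horizon or accuracy.

## 4 Limits of Small Ensembles

### 4.1 Ensemble Size

To compare against all possible initializations, define

$$
\delta_E(N,\alpha)=\sup_{|\mathcal M|\le N}\ \inf_{\mu}\ \max_{M^\star\in\mathcal M}\ \Pr_\mu[\text{the ensemble is not }\alpha\text{-sound at }M^\star].
$$

The supremum is over problems with at most $N$ models, and $\mu$ ranges over all joint distributions of $E$ orders.

**Theorem 2.** *There are absolute constants $C,c>0$ such that, for $\alpha\ge1$:*

1. *If $N\ge(C\alpha)^m$, then $\delta_E(N,\alpha)\ge(C\alpha)^{-m}$.*
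2. *If $N\ge C$ and $\alpha\le\sqrt N$, then $\delta_2(N,\alpha)\ge c\min\{1,\ln N/\alpha\}$.*
3. *If $\alpha\le c\ln N/\ln E$, then $\delta_E(N,\alpha)\ge1/2$.*

Taking $J=\lfloor\alpha/8\rfloor$ in (1), we obtain for $\alpha\ge8$ and $N\ge(C\alpha)^m$

$$
\left(\frac1{C\alpha}\right)^{\lfloor E/2\rfloor}\le\delta_E(N,\alpha)\le\left(\frac{16\ln N}{\alpha}\right)^{\lfloor E/2\rfloor}.
$$

Mirrored ensembles thus attain the optimal exponent for every $E$. By part 2, a single pair is optimal up to a constant.

Part 3 is also tight. With $J=\lceil2\ln N/\ln E\rceil$, the left side of (1) is at most $(1-E^{-1/2})^m<1/2$. For $2\le E\le N$, the best factor $\alpha\ge1$ attainable with failure probability below $1/2$ is therefore $\Theta(\ln N/\ln E)$.

### 4.2 Independent Initializations

The two orders in a pair share their randomness, whereas members are usually initialized independently. The next result shows that this difference matters, even if each member has its own distribution tailored to the class.

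**Theorem 3.** *For every $E$ and $\eta>0$ there is an integer $k$ with the following property. For every $\alpha\ge1$ there is a class of at most $(11\alpha)^k$ models on which any $E$ independent random orders fail to be $\alpha$-sound at some fixed $M^\star$ with probability at least $1-\eta$.*

For constant success probability, a constant number of independent members thus needs $\alpha=N^{\Omega(1)}$, while two coupled members achieve $O(\ln N)$. Independent members can recover the logarithmic factor if their number grows.

**Proposition 1.** *Every class has a distribution over orders such that $E$ independent draws are $O(\ln N)$-sound at any given $M^\star$, except with probability $O((E+\ln N)/E^2)$.*

### 4.3 Relationship between Soundness and Exploration

Soundness concerns all subsets $\mathcal V$, so one might hope that the subsets violating it never arise in a run. They can arise, even with exact planning. All our lower bounds produce the following configuration, at a scale $r$ that does not depend on the orders.

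**Definition 3.** Given $E$ orders on a metric space, an *$(r,\alpha)$-trap* for $x$ consists of points $y_1,\dots,y_E$ with $y_e\prec_ex$, which are within $r$ of each other and farther than $\alpha r$ from $x$.

The set $\mathcal V=\{x,y_1,\dots,y_E\}$ then violates $\alpha$-soundness at $x$.

**Proposition 2.** *Fix a finite $X\subset(\mathbb R^k,\|\cdot\|_\infty)$, integers $E,K\ge2$ and $r,\eta,\iota>0$. There is a class indexed by $[K]\times X$, with two actions and misfit rank at most $Kk$, and a threshold $r'>0$, such that the following holds. Suppose $M^\star=(\kappa,x)$, no order begins in the copy $\{\kappa\}\times X$, and $x$ has an $(r,\alpha)$-trap within that copy. Run Algorithm 1 with threshold $r'$ and $n=\lceil20H^2|\mathcal A|^2\iota/r'^2\rceil$. For some way of breaking ties in step 1, it halts with $\mathcal D(\tilde M,M^\star)>\alpha r'/2$ with probability at least $1-\eta$.*

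Every finite metric space embeds isometrically in some $(\mathbb R^k,\|\cdot\|_\infty)$, and the orders begin in at most $E$ copies. Taking $K$ large therefore transfers Theorems 2 and 3, up to constants, to runs of Algorithm 1 with worst-case tie-breaking. Theorem 1 holds under the same tie-breaking.

## 5 Related Work

Ensemble disagreement drives exploration in [9, 19, 20]. The general guarantees for it that we know maximize disagreement over a whole confidence set [9, 13]. Lemma 3 follows the likelihood-based analysis used in [13]. That analysis accounts for our smaller powers of $H$, $d$ and $|\mathcal A|$ compared with [9], and we do not claim it as new. Optimism [21] can be viewed as a single order, by optimal value, but it is tied to one reward function.

Fixed random perturbations appear in ensemble sampling [14] and randomized prior functions [18]. Their theory is most developed for linear bandits [10, 11, 12]. In dimension $p$ with $T$ rounds, $O(p\log T)$ members suffice [11, 12], and linear ensemble sampling with at most $p/2$ members can suffer linear regret [11]. The algorithm of [12] already uses perturbations of both signs. These are regret guarantees, so they are not directly comparable with Theorem 1. To our knowledge, Theorem 1 is the first guarantee for disagreement-driven exploration on general classes with a constant number of members initialized once.

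In active learning, query by committee [8] uses two hypotheses, but redraws them for each query and assumes a correct prior. Cohn, Atlas and Ladner [6] bracket a version space between a most specific and a most general network. Our pair brackets it along a random order built from the metric.

Algorithm 2 uses the partition of [3]. The telescoping estimate in Lemma 2, and the idea of retaining points that are padded at every scale, are due to Mendel and Naor [17]. Bartal, Fandina and Neiman [1] give nearly tight bounds for covering a metric by few such trees. Our lower bounds apply to arbitrary orders, which need not come from trees. Families of orders are used to preserve proximity in [4]. Our use of the van Kampen–Flores theorem follows Matoušek's lower bound for Euclidean embeddings [15]. Theorem 3 resembles the topological separation between learning with and without shared randomness in [5].

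## 6 Conclusion

Two suitably coupled models can stand in for a version space, and each further pair gains one power of $\alpha$ in reliability. These results are statistical. Algorithm 2 uses all pairwise distances in the class and, like DREEM, is impractical for large classes.

Three questions remain open. The first is the exact power of $\ln N$ in $\delta_E$ for $E\ge3$. The second is how many independent members are needed for a logarithmic factor: we show that this number is unbounded and is $O(\sqrt{\ln N})$. The third is whether particular tie-breaking rules can avoid the traps of Section 4.3.

## A Proofs

### A.1 Upper Bounds

**Proof of Lemma 1.** Let $\mathcal V\ni M^\star$. Let $M_+,M_-$ be the two members of the pair, and put $\Delta=\mathcal D(M_+,M_-)$. Since $M^\star$ is kept, so are both members, and the label vector of $M^\star$ lies lexicographically between theirs.

Suppose $2^i\ge J\Delta$. Then $\ell_i(M_+)\in B(M_-,\rho_i+2^i/J)$. The $\sigma_i$-first element of this ball is $\ell_i(M_-)$, so $\ell_i(M_-)$ is no later than $\ell_i(M_+)$ in $\sigma_i$. By symmetry the two labels are equal.

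Let $i$ be the least element of $I$ with $2^i\ge J\Delta$. The two members share all labels from $i_{\max}$ down to $i$, so $M^\star$ shares them too. Hence

$$
\mathcal D(M_+,M^\star)\le2\rho_i\le2^i(4-2/J).
$$

If $i=i_{\min}$, this distance is zero by the choice of $I$. Otherwise $2^i<2J\Delta$, and it is at most $(8J-4)\Delta$. Every other member is within the ensemble's diameter of $M_+$, and that diameter is at least $\Delta$. The triangle inequality completes the proof. ∎

**Proof of Lemma 2.** Fix $M$ and write $b(\rho)=|B(M,\rho)|$. By the AM–GM inequality, $M$ passes the test at scale $i$ with probability

$$
\frac1J\sum_{j=0}^{J-1}\frac{b(2^i(1+j/J))}{b(2^i(1+(j+1)/J))}\ge\left(\frac{b(2^i)}{b(2^{i+1})}\right)^{1/J}.
$$

The scales are independent, and the product over $i\in I$ telescopes to at least $N^{-1/J}$. ∎

**Proof of Lemma 3.** Condition on the orders.

*Version spaces.* For any two distributions, $1-\int\sqrt{dP\,dP'}\ge\frac12\|P-P'\|_{TV}^2$. By Jensen's inequality, a transition collected at step $h$ with policy $\pi$ therefore satisfies

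$$
\mathbb E\sqrt{\frac{P_M(s'|s,a)}{P_{M^\star}(s'|s,a)}}\le\exp\left(-\tfrac12\mathcal W(\pi,M,h)^2\right).
$$

Let $\mathcal L_t$ be the loss before epoch $t$, and put $Z_t(M)=n\sum_{i<t}\sum_h\mathcal W(\pi_i,M,h)^2$. Then $\exp\big(\tfrac12[\mathcal L_t(M^\star)-\mathcal L_t(M)+Z_t(M)]\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality and a union bound, with probability at least $1-\delta/2$,

$$
\mathcal L_t(M^\star)-\mathcal L_t(M)+Z_t(M)\le2\iota\quad\text{for all }t\text{ and }M.
$$

On this event, $M^\star\in\mathcal V_t$ and every $M\in\mathcal V_t$ has $Z_t(M)\le4\iota$.

*Disagreement implies misfit.* Couple trajectories of $M$ and $M^\star$ until they first differ, and bound each action probability by $|\mathcal A|$ times the uniform one. This gives

$$
\|P_M^{\pi,h}-P_{M^\star}^{\pi,h}\|_{TV}\le|\mathcal A|\sum_{j\le h}\mathcal W(\pi,M,j).
$$

If epoch $t$ does not halt, some member $M_t\in\mathcal V_t$ has $\mathcal D(\pi_t,M_t,M^\star)>r/2$. Consequently $\sum_h\mathcal W(\pi_t,M_t,h)>r/(2H|\mathcal A|)$.

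*Counting epochs.* Among the columns of $A_h$, choose a basis of maximal volume for the column space. By Cramer's rule, and padding with zeros, we can write $\mathcal W(\pi,M,h)=\langle u_h(\pi),v_h(M)\rangle$ with $u_h(\pi)\in[0,1]^d$ and $v_h(M)\in[-1,1]^d$. Put

$$
\lambda=\frac1{nHd},\qquad\Lambda_{t,h}=\lambda\,\mathrm{Id}+\sum_{i<t}u_h(\pi_i)u_h(\pi_i)^\top.
$$

Since $\iota\ge1$, we have $\sum_h\|v_h(M_t)\|_{\Lambda_{t,h}}^2\le(1+4\iota)/n\le5\iota/n$. By Cauchy–Schwarz,

$$
\sum_h\|u_h(\pi_t)\|^2_{\Lambda_{t,h}^{-1}}>\frac{nr^2}{20H^2|\mathcal A|^2\iota}\ge1.
$$

By the matrix determinant lemma, $\prod_h\det\Lambda_{t,h}$ at least doubles in each epoch that does not halt. After $T$ such epochs, each matrix has trace at most $d(\lambda+T)$. Thus $2^T\le(1+nHdT)^{Hd}$, which gives $T=O(Hd\ln(2nHd))$. ∎

**Proof of Theorem 1.** By (1), the ensemble is $8J$-sound at $M^\star$ with probability at least $1-\delta/2$. If the event of Lemma 3 also holds, the algorithm halts with $\mathcal D(\tilde M,M^\star)\le8Jr=\epsilon/2$. Each epoch uses $nH$ trajectories, which gives the stated total. Every policy's value is predicted to within $\epsilon/2$, so planning in $\tilde M$ loses at most $\epsilon$. ∎

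**Proof of Proposition 1.** Take $J=\lceil4\ln N\rceil$, so that each model is kept with probability at least $3/4$. By Hoeffding's inequality and a union bound, there exist $K=\lceil9\ln N\rceil$ pairs such that every model is kept by at least half of them. Let each member draw one of these $2K$ orders uniformly.

Let $Z$ count the unordered pairs of members that draw the two orders of a pair keeping $M^\star$. Two given members do so with probability $q\ge1/(4K)$. Two distinct overlapping pairs of members both do so with probability $q/(2K)$. Hence $\mathbb EZ\ge E(E-1)/(8K)$ and $\operatorname{Var}Z\le(1+E/K)\,\mathbb EZ$. Chebyshev's inequality gives

$$
\Pr[Z=0]\le\frac{8(K+E)}{E(E-1)}.
$$

If $Z>0$, Lemma 1 applies. ∎

### A.2 Lower Bounds on Ensemble Size

Every finite metric space $X$ is, up to scale, of the form $(\mathcal M,\mathcal D)$. To see this, scale its diameter to at most 1, and take $H=1$ with one action and one policy for each $a\in X$. Let model $x$ move to state 1 with probability $\operatorname{dist}(x,a)$, and to state 0 otherwise.

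It therefore suffices to find traps in metric spaces. Moreover, if every fixed tuple of orders traps a fraction $\beta$ of the points, then under any distribution some point is trapped with probability at least $\beta$.

We first replace orders by continuous functions.

**Technical Lemma 1.** *Let $X$ be a finite subset of a metric space $Y$, with every point of $Y$ within distance 1 of $X$. Let $\operatorname{pos}_e(z)\in\{1,\dots,|X|\}$ be the position of $z$ in an order $\prec_e$ on $X$. Define the continuous functions*

$$
f_e(p)=\min_{z\in X}\Big[\operatorname{pos}_e(z)+|X|\max\{0,\operatorname{dist}(z,p)-1\}\Big].
$$

*If $\operatorname{dist}(p,q)>4\alpha+3$ and $f_e(q)<f_e(p)+1$ for all $e$, then every $x\in X$ within distance 1 of $p$ has a $(4,\alpha)$-trap.*

**Proof.** Let $y_e$ attain the minimum defining $f_e(q)$. Since $f_e(q)\le|X|$, we have $\operatorname{dist}(y_e,q)<2$. The $y_e$ are thus within 4 of each other and farther than $4\alpha$ from $x$. Also,

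$$
\operatorname{pos}_e(y_e)\le f_e(q)<f_e(p)+1\le\operatorname{pos}_e(x)+1.
$$

Positions are integers and $y_e\ne x$, so $y_e\prec_ex$. ∎

**Proof of Theorem 2, part 1.** We use the van Kampen–Flores theorem [16, Chapter 5]: every continuous map from the $m$-skeleton of the $(2m+2)$-simplex to $\mathbb R^{2m}$ identifies two points lying in disjoint faces.

Let $L=(m+1)\lceil4\alpha+4\rceil$. Realize this skeleton as the set $Y$ of nonnegative vectors in $\mathbb R^{2m+3}$ with sum $L$ and at most $m+1$ nonzero coordinates, under the sup norm. Let $X$ be its integer points. Rounding coordinates up or down while preserving the sum shows that each point of $Y$ is within 1 of $X$. Also,

$$
|X|\le\binom{2m+3}{m+1}\binom{L+m}{m}\le(C\alpha)^m.
$$

Fix any $E$ orders. Since $E-1\le2m$, the theorem applies to the map $(f_1-f_E,\dots,f_{E-1}-f_E)$. It gives $p,q$ with disjoint supports such that $f_e(p)-f_e(q)$ is the same for all $e$. After exchanging $p$ and $q$ if necessary, this difference is nonnegative. Their distance is at least $L/(m+1)>4\alpha+3$. By Technical Lemma 1, at least one point of $X$ is trapped. ∎

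The other two parts use expanders [2]. There is $c_0>0$ such that, for every even $Q\ge4$, some 3-regular graph $G_Q$ on $Q$ vertices has the following property: each set $U$ of at most $Q/2$ vertices has at least $c_0|U|$ neighbors outside $U$. A ball of radius $s$ in $G_Q$ has at most $3\cdot2^s$ vertices.

**Proof of Theorem 2, part 2.** Let $Q$ be the largest even integer not exceeding $\sqrt N/30$, and let $L=\lceil14\alpha/\log_2Q\rceil$. Form $Y$ by replacing each edge of $G_Q$ with a segment of length $L$. Let $X$ be the integer points of these segments, so that $|X|\le2QL\le N$.

Fix two orders. Split the vertices into equal halves according to the value of $f_1-f_2$, and let $\tau$ be a median separating them. At least $c_0Q/2$ edges join the halves. On each such edge, choose a point where $f_1-f_2=\tau$. Let $q$ minimize $f_1$ among the chosen points. It then minimizes $f_2$ among them as well.

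Since $(4\alpha+3)/L\le\frac12\log_2Q$, at most $18\sqrt Q$ edges come within $4\alpha+3$ of $q$. By Technical Lemma 1, every other edge joining the halves contains a trapped point. Each point lies on at most three edges, so for large $Q$ at least $c_0Q/12$ points are trapped. Their fraction is at least $c_0/(24L)\ge c\min\{1,\ln N/\alpha\}$. ∎

**Proof of Theorem 2, part 3.** Let $X=G_Q$ with its graph metric, where $Q$ is the largest even integer not exceeding $N$. For small $c$, the hypothesis ensures that $Q$ is large and $Q\ge2E$. By expansion, there is an integer $t=O(\ln E)$ such that any two sets of at least $Q/(4E)$ vertices are within distance $t$ of each other.

Let $U_e$ consist of the first $\lfloor Q/(2E)\rfloor\ge Q/(4E)$ vertices of $\prec_e$. Fewer than $Q/(4E)$ vertices are farther than $t$ from $U_e$. Hence at least $3Q/4$ vertices $y$ are within $t$ of every $U_e$.

At least half of the vertices $x$ lie outside $\bigcup_eU_e$. For small $c$, the ball of radius $(2\alpha+1)t$ about such an $x$ has fewer than $3Q/4$ vertices, so one of the above $y$ lies outside it. Choosing $y_e\in U_e$ within $t$ of $y$ gives a $(2t,\alpha)$-trap for $x$. ∎

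### A.3 Independent Initializations

We will find a set of distant points, indexed by a vector space, on which each member's preferences are translation invariant in law. The next lemma shows that independence then forces a trap.

**Technical Lemma 2.** *For every $E$ and $\eta>0$ there is an integer $s$ with the following property. Take $E$ independent random linear orders on $\mathbb F_2^s$, each with a translation-invariant law. With probability at least $1-\eta$, some $g\ne0$ precedes $0$ in all of them.*

**Proof.** We use Szemerédi's cube lemma: for each $j$ there is $F(j)$ such that every subset of $\mathbb F_2^{F(j)}$ of density at least $\eta/E$ contains a $j$-dimensional affine subspace. (In a large space, a set of density $\beta$ meets some nonzero translate of itself in density at least $\beta^2/2$. Pass to the quotient by this translation and repeat.)

Put $s_E=1$, $s_{e-1}=F(s_e)$ and $s=s_0$. Starting from $U_0=\mathbb F_2^s$, we construct nested linear subspaces $U_e$ of dimension $s_e$ such that $0$ is last in $U_e$ under order $e$.

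Suppose $U_{e-1}$ has been determined from the first $e-1$ orders. Call a point *late* if it is last, under order $e$, in some $s_e$-dimensional affine subspace of $U_{e-1}$. Every such subspace contains a late point. The points that are not late therefore have density below $\eta/E$ in $U_{e-1}$.

Order $e$ is independent of $U_{e-1}$, and its law is invariant under translation by elements of $U_{e-1}$. So $0$ is late with conditional probability at least $1-\eta/E$, and this supplies $U_e$. By a union bound, the construction succeeds with probability at least $1-\eta$. Take $g$ to be the nonzero element of $U_E$. ∎

We also need the Borsuk–Ulam theorem for products of spheres [7]. Let $\mathbb F_2^s$ act on $(S^l)^s$ by the antipodal map in each factor. Let $W$ be a real representation with no nonzero fixed vector and $\dim W\le l$. Then every continuous equivariant map $(S^l)^s\to W$ has a zero. Indeed, the top Stiefel–Whitney class of the associated bundle over $(\mathbb{RP}^l)^s$ is a product of at most $l$ nonzero linear forms in $\mathbb F_2[t_1,\dots,t_s]/(t_1^{l+1},\dots,t_s^{l+1})$, and so is nonzero.

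**Proof of Theorem 3.** Take $s$ from Technical Lemma 2, and put

$$
G=\mathbb F_2^s,\qquad l=E\cdot(2^s)!,\qquad k=s(l+1),\qquad L=\lceil2\alpha+2\rceil.
$$

Let $Y=[-L,L]^k$ with the sup norm, and let $X$ be its integer points. Then $|X|\le(11\alpha)^k$. The group $G$ acts on the product of spheres $Y'=(\partial[-L,L]^{l+1})^s\subset Y$ by negating blocks. For $p\in Y'$ and $g\ne0$, we have $\operatorname{dist}(p,gp)=2L>4\alpha+3$.

Take independent random orders on $X$, with their functions $f_e$. Let $\xi_{e,g}$ be further independent variables, uniform on $[0,1)$. For $p\in Y'$, define a random order $O_e(p)$ on $G$ by sorting the numbers $f_e(gp)+\xi_{e,g}$ increasingly. Let $\mu_e(p)$ be its law, viewed as a vector indexed by the $(2^s)!$ orders of $G$.

The noise makes $\mu_e$ continuous in $p$. Also $\mu_e(gp)=g\cdot\mu_e(p)$, where $G$ acts on orders by translation. Hence

$$
p\longmapsto\Big(\mu_e(p)-\frac1{|G|}\sum_{g\in G}g\cdot\mu_e(p)\Big)_{e\le E}
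$$

is a continuous equivariant map into a representation of dimension at most $l$ with no nonzero fixed vector. Let $p$ be a zero, and choose $x\in X$ within 1 of $p$. Both depend only on the laws of the orders.

The orders $O_e(p)$ are independent and have translation-invariant laws. By Technical Lemma 2, with probability at least $1-\eta$ some $g\ne0$ precedes $0$ in all of them. In that case $f_e(gp)<f_e(p)+1$ for every $e$, and Technical Lemma 1 gives a trap for $x$. ∎

### A.4 Realizing Traps in Algorithm 1

**Proof of Proposition 2.** Let $\sigma>0$ be small and put $r'=2\sigma r$. With $n$ as in the statement, put $\gamma=4\iota/n$. The horizon defined below does not depend on $\sigma$. Hence, as $\sigma\to0$, we have $n\to\infty$ and $\gamma=O(\sigma^2)$, so we may assume $\gamma\le\sigma r$.

*The class.* A policy names a nonempty set $\mathcal V$ of at most $E+1$ models and an arm $b\in[K]\times[k]$. Its first $H-2$ binary actions write this name into the state, through transitions shared by all models. Actions have no further effect. Under model $M$, the last two steps are as follows.

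- Step $H-1$ moves to $(z,b)$, where $z$ equals $M$ with probability $\gamma$ and is otherwise uniform on $\mathcal V$.
- Step $H$ moves to state 1 with probability $\theta_b(M)$, and to state 0 otherwise. Here $\theta_{(\kappa',j)}(\kappa,x)=\mathbf 1\{\kappa'=\kappa\}(\tfrac12+\sigma x_j)$.

For $M\ne M'$ we have

$$
\mathcal D(\pi,M,M')=\gamma+|\theta_b(M)-\theta_b(M')|,
$$

which does not depend on $\mathcal V$. The matrix $A_{H-1}$ has identical rows, the rows of $A_H$ depend only on $b$, and the other misfit matrices vanish. The misfit rank is therefore at most $Kk$.

*The first epoch.* If the algorithm halts immediately, it returns a model outside copy $\kappa$. For small $\sigma$, its error is at least $1/4>\sigma\operatorname{diam}(X)>\alpha r'/2$.

Otherwise, note that all members have $\theta_b=0$ on the arms of copy $\kappa$. Some optimal exploration policy therefore uses an arm of another copy, and it may name any $\mathcal V$. Break ties so that $\mathcal V$ consists of $M^\star$ and its trap.

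*The resulting version space.* The data from step $H$ has likelihood 1 under every model of copy $\kappa$. The log-likelihood of the data from step $H-1$ equals a constant plus

$$
n_M\ln\Big(1+\frac{\gamma|\mathcal V|}{1-\gamma}\Big),
$$

where $n_M$ counts the observations with $z=M$. This term is zero for $M\notin\mathcal V$. For $M\in\mathcal V$, it converges in probability to $4\iota$ as $\sigma\to0$, because $n_M/n\to1/|\mathcal V|$.

There are finitely many choices of $(\mathcal V,M^\star)$. Hence one sufficiently small $\sigma$ ensures $\mathcal V_2=\mathcal V$ with probability at least $1-\eta$ for each of them. On this event, all members in the second epoch belong to the trap. They disagree by at most $\gamma+\sigma r\le r'$, so the algorithm halts, with error greater than $\sigma\alpha r=\alpha r'/2$. ∎
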